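# HYPERVOLUME CONVERGENCE OF THE CONE METHOD WITH RANDOM DIRECTIONS: A HELLY NUMBER AND THE PRICE OF THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cone interior-point method of Jauny, Ghosh and Upadhayay approximates a Pareto front by solving barrier problems along $N$ random rays from the ideal point. This paper asks how much hypervolume such a method misses. We consider a fixed number $p$ of continuous objectives on a compact set, with an unattainable ideal point, a reference point beyond all outcomes, and globally solved subproblems. The rate is governed by a Helly number $h$, the largest size of a minimal unattainable set of objective levels, which can be much smaller than the dimension of the front. Up to logarithmic factors, the expected loss is $O(N^{-1/(h-1/q)})$, where $q=\lfloor p/h\rfloor$, whichever optimal solutions are returned. For all $2\le h\le p$, there is a linear problem on which the central paths do no better, even if all their points are kept. Two modifications improve the exponent to $1/(h-1)$. The first breaks ties lexicographically in a random order. The second, for convex problems, gives each objective its own random barrier parameter. On every convex problem, no choice of $N$ points has a better exponent.

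*Mathematics subject classification:* 90C29, 90C51, 52A35.

*Key words:* Cone method, Interior point method, Central path, Hypervolume, Helly number.

## 1. Introduction

Problems in design, control and learning often have several objectives that cannot be minimized together. The solution of such a multi-objective optimization problem (MOP) is a Pareto front, of which a numerical method returns only a finite approximation. A common measure of the approximation is its hypervolume [17], the volume of the region that it dominates.

In 1984, Pascoletti and Serafini [11] reduced an MOP to a family of scalar problems, each of which searches along a ray. In 2014, Ghosh and Chakraborty [6] introduced the cone method, whose rays start at the ideal point. Recently, Jauny, Ghosh and Upadhayay [8] chose these rays at random, treated each subproblem by a Newton-type barrier method, and reported the resulting hypervolumes. Their convergence analysis concerns a single subproblem. Warm-started interior-point methods for convex MOPs had been studied earlier by Fliege [5].

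A cone subproblem may have many solutions, some of which are dominated. The central path of a linear program ends in the relative interior of the optimal face [9], so a barrier method does nothing to avoid them. This is immaterial for the value of the subproblem. We ask whether it matters for the front as a whole: *at what rate does the hypervolume converge, and does the central path slow it down?*

In 2009, Auger et al. [1] described the asymptotically best placement of points for two objectives. Shang et al. [13] studied fronts made of lines and planes in three dimensions. Golovin and Zhang [7] used random rays from the hypervolume reference point. For such rays and $p$ objectives, Zhang [16] proved that $N$ scalarizations miss a hypervolume of $O(N^{-1/(p+1)})$. He also gave a problem on which any $N$ points miss $\Omega(N^{-1/(p-1)})$. These bounds do not depend on the structure of the problem or on the solver.

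We show that both matter. Let $h$ be the least integer such that a vector of objective levels is attainable whenever every $h$ of its levels are attainable together. Suppose that $h\ge2$, and put $q=\lfloor p/h\rfloor$. For continuous objectives on a compact set, normalized as in Section 2, and globally solved subproblems, we prove the following. Logarithmic factors are omitted.

- With any solver, the expected missed hypervolume is $O(N^{-1/(h-1/q)})$ (Theorem 4.1).
- For the central path this exponent is sharp, already on linear problems. No other choice of positive directions made in advance improves it (Theorem 4.2).
- Lexicographic tie-breaking in a random order gives $O(N^{-1/(h-1)})$ (Theorem 5.1). For convex problems, so do random barrier parameters (Theorem 5.2).
- On every convex problem, any $N$ points miss $\Omega(N^{-1/(h-1)})$ (Theorem 6.1).

For example, there is a linear problem with $2q$ objectives and a $q$-dimensional front on which about $\epsilon^{-1}$ modified subproblems give accuracy $\epsilon$, while the central path needs about $\epsilon^{-(2-1/q)}$. To our knowledge, neither this loss nor the role of $h$ in the rate has been observed before.

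Several ingredients are classical. Ehrgott and Nickel [4] used Helly's theorem to reduce the number of criteria needed to decide Pareto optimality. A lexicographic second stage is a standard remedy for weak efficiency [15]. Integrating the probability that a point stays uncovered is the usual approach to random polytopes [2]. The boxes in our proofs come from progressive filling [3] and from the bargaining solution of Nash [10].

The paper is organized as follows. Section 2 gives the terminology, and Section 3 proves a volume estimate. Section 4 treats the cone method and its central path. Section 5 presents the two modifications, and Section 6 shows that their exponent is optimal. Section 7 concludes.

## 2. Preliminaries and Terminologies

We consider the problem

$$\text{minimize } F(x)=(f_1(x),\dots,f_p(x))^\top\quad\text{subject to } x\in\mathcal X, \tag{2.1}$$

where $\mathcal X=\{x\in\mathbb R^n: x\geqq0,\ \theta_i(x)\ge0,\ i=1,\dots,m\}$. The following notations are used.

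- $[p]=\{1,\dots,p\}$. The relation $\leqq$ is componentwise, $e$ is the vector of ones, and $e_j$ is the $j$-th unit vector.
- $\mathcal Y=F(\mathcal X)$, and $\mathcal U=\mathcal Y+\mathbb R^p_{\geqq}$ is the set of *attainable levels*.
- $z_I$ and $\mathcal U_I$ are the projections of $z$ and $\mathcal U$ onto the coordinates in $I\subseteq[p]$.
- $Q=\mathcal U\cap(0,1]^p$ and $\Pi(z)=z_1\cdots z_p$.
- $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. Throughout, $N\ge3$.

The first assumption below is always in force. The second is used only where it is stated.

**(A1)** $\mathcal X$ is nonempty and compact, and $F$ is continuous. The ideal point $(\min_{\mathcal X}f_j)_{j\in[p]}$ is $0$, $\ 0\notin\mathcal Y$, and $\mathcal Y\subseteq[0,\frac12]^p$.

**(A2)** $\mathcal U$ is convex.

The normalization in (A1) is obtained by a translation and a common scaling of the objectives. Assumption (A2) holds if $\mathcal X$ and all $f_j$ are convex. Each $\mathcal U_I$ is a closed *upper set*: along with any point, it contains all larger points.

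### 2.1. Description of the cone method

For a unit vector $\beta>0$, the cone subproblem is

$$\mathrm{CM}(\beta):\qquad \text{minimize } t\quad\text{subject to } F(x)\leqq t\beta,\quad x\in\mathcal X,\quad t\ge0 .$$

Its value is $t(\beta)=\min\{t:t\beta\in\mathcal U\}$. After elimination of the slack variables, the barrier problem of [8] is

$$\text{minimize }\ t-\mu\Big(\sum_{j=1}^p\log\big(t\beta_j-f_j(x)\big)+\sum_{i=1}^m\log\theta_i(x)+\sum_{i=1}^n\log x_i+\log t\Big). \tag{2.2}$$

Its minimizers, for $\mu>0$, form the *central path*.

As in [6, 8], directions are written as

$$\beta_j=\cos\phi_j\prod_{i<j}\sin\phi_i\quad(j<p),\qquad \beta_p=\prod_{i<p}\sin\phi_i. \tag{2.3}$$

By a *random direction* we mean that the angles are independent and uniform on $[0,\pi/2]$. The surface element of the sphere is $\prod_i\sin^{p-1-i}\phi_i\,d\phi$, so $\beta$ has density at least $(2/\pi)^{p-1}$ on the positive part of the sphere. The upper bounds use only this property.

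By polar coordinates, the ray through $\beta$ meets a Borel set $E\subseteq[0,4]^p$ with probability at least $c\operatorname{vol}E$. Apply this to the cone over a Borel set $A\subseteq[0,4]^p$ that lies in a hyperplane $\{u_i=s\}$. We get

$$\mathbb P(\text{the ray meets }A)\ge c\,s\operatorname{vol}_{p-1}A. \tag{2.4}$$

### 2.2. Hypervolume gap and conflict number

**Definition 2.1.** The *hypervolume gap* of a set $P\subseteq\mathcal U$, with reference point $e$, is
$$\Delta(P)=\operatorname{vol}\{z\in Q:\ \text{no } y\in P \text{ satisfies } y\leqq z\}.$$

This is the hypervolume of the front minus that of $P$.

**Definition 2.2.** The *conflict number* $h$ is the least integer such that, for every $z\notin\mathcal U$, there is a set $I$ with $|I|\le h$ and $z_I\notin\mathcal U_I$.

Under (A1) we have $2\le h\le p$. If $\mathcal X$ is convex and the $f_j$ are quasiconvex, Helly's theorem for the sets $\{x\in\mathcal X:f_j(x)\le z_j\}$ gives $h\le n+1$. If $\mathcal U$ is described by inequalities that involve at most $k$ coordinates each, then $h\le k$.

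**Note:** Suppose that $y(s)$ is componentwise nonincreasing in $s$ and lies outside $\mathcal U$ for all $s>s_0$. Then a single set $I$ with $|I|\le h$ satisfies $y(s)_I\notin\mathcal U_I$ for all $s>s_0$. Indeed, one of the finitely many sets works along a sequence $s\downarrow s_0$, and hence for all $s>s_0$ by monotonicity. We call $I$ a *blocking set*.

We also record that every closed upper set $W\subseteq\mathbb R^p$ satisfies

$$\operatorname{vol}\{z\in W\cap[0,1]^p:\ z-se\notin W\}\le ps\qquad(s>0). \tag{2.5}$$

To see this, lower the coordinates by $s$ one at a time. By Fubini's theorem, the points that first leave $W$ at a given step have volume at most $s$. In particular, an error of at most $s$ in every objective of every output increases the gap by at most $ps$.

## 3. Boxes of Attainable Levels

We attach to each $z\in Q$ a box that lies in $\mathcal U$ and has upper corner $z$. Coordinate $j$ is said to be at *depth* $s$ when its value is $2^{-s}z_j$. Initially, all coordinates are free and at depth $0$.

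At stage $l=1,2,\dots$, increase the common depth of the free coordinates as far as possible, keeping the point in $\mathcal U$ and the depth at most $1$. If depth $1$ is reached, stop. Otherwise the motion is blocked at a depth $\epsilon_l<1$. Let $I_l$ be the first blocking set in a fixed ordering of sets. The set $B_l$ of its free coordinates is nonempty, because the current point lies in $\mathcal U$. Freeze these coordinates, and continue if any free coordinate remains.

Let $r$ be the number of blocked stages, and let $\delta_j$ be the final depth of coordinate $j$. Put

$$R(z)=\prod_{j=1}^p[2^{-\delta_j}z_j,\ z_j],\qquad \omega(z)=\epsilon_1\cdots\epsilon_r,$$

with $\omega(z)=1$ if $r=0$. Then $R(z)\subseteq\mathcal U$, and its $j$-th side has length at least $\delta_jz_j/2$. Moreover,

$$\epsilon_1\le\dots\le\epsilon_r,\qquad \prod_{j=1}^p\delta_j=\prod_{l=1}^r\epsilon_l^{|B_l|}\ge\omega(z)^h. \tag{3.1}$$

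The next lemma shows that $\omega$ is rarely small. It needs no convexity or smoothness.

**Lemma 3.1.** *For $\alpha,\gamma\in(0,1)$,*
$$\int_Q\Pi(z)^{-\alpha}\,\omega(z)^{-\gamma}\,dz\le C(1-\alpha)^{-p}(1-\gamma)^{-p}.$$

*Proof.* There are at most $C$ possible lists $(I_1,\dots,I_r)$, so it suffices to integrate over the points that produce one fixed list. For these points,

$$\epsilon_l=\max\{s:\ (y_{I_l\setminus B_l},\,2^{-s}z_{B_l})\in\mathcal U_{I_l}\}, \tag{3.2}$$

where $y_j=2^{-\epsilon_i}z_j$ for $j\in B_i$, $i<l$. Use (3.2) as a recursive definition for arbitrary $z\in(0,1]^p$. We regard $\epsilon_l$ as defined when the earlier depths are defined and the maximum exists and lies in $[0,1)$. Put $\psi_l=\epsilon_l^{-\gamma}$ in that case, and $\psi_l=0$ otherwise. Then $\psi_l$ depends only on the coordinates in $B_1\cup\dots\cup B_l$.

Let the coordinates of $z$ be independent, each with density $(1-\alpha)u^{-\alpha}$ on $(0,1]$. Condition on those in $B_1\cup\dots\cup B_{l-1}$, and suppose that the earlier depths are defined. The condition in (3.2) now reads $2^{-s}z_{B_l}\in W$ for a fixed upper set $W$. If $\epsilon_l$ is defined and less than $s$, then $z_{B_l}$ lies in

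$$L=\{\zeta\in W\cap(0,1]^{B_l}:\ 2^{-s}\zeta\notin W\}.$$

Since $W$ is an upper set, the sets $2^{-ks}L$, $k=0,1,\dots$, are disjoint. Their probabilities are $\rho^k\,\mathbb P(L)$, where $\rho=2^{-s|B_l|(1-\alpha)}$. Hence $\mathbb P(L)\le1-\rho\le ps$. The conditional expectation of $\psi_l$ is therefore at most

$$1+\int_1^\infty p\,u^{-1/\gamma}\,du\le\frac p{1-\gamma}.$$

Integrating over $B_r,\dots,B_1$ in turn gives $\mathbb E(\psi_1\cdots\psi_r)\le(p/(1-\gamma))^p$. The integral for the fixed list is at most $(1-\alpha)^{-p}$ times this expectation. □

All our upper bounds are obtained through the following consequence.

**Lemma 3.2.** *Let $P$ consist of $N$ independent copies of a random point $Y\in\mathcal U$. Let $b\ge1$ and $0<\kappa\le1$. Suppose that*
$$\mathbb P(Y\leqq z)\ge\kappa\,\Pi(z)\,\omega(z)^b \tag{3.3}$$
*for all $z\in Q$ outside a set of volume at most $p/N$. Then*
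$$\mathbb E\Delta(P)\le C\kappa^{-1}N^{-1/b}\log^{2p}N.$$

*Proof.* By Fubini's theorem, $\mathbb E\Delta(P)=\int_Q(1-\mathbb P(Y\leqq z))^N\,dz$. Take $\gamma=1-1/\log N$ and $\alpha=\gamma/b$. For $u\in(0,1]$ we have $(1-u)^N\le\exp(-Nu)\le(Nu)^{-\alpha}$. Thus

$$\mathbb E\Delta(P)\le\frac pN+(\kappa N)^{-\alpha}\int_Q\Pi(z)^{-\alpha}\omega(z)^{-\gamma}\,dz.$$

Now apply Lemma 3.1, noting that $N^{-\alpha}\le3N^{-1/b}$ and $1-\alpha\ge1-\gamma=1/\log N$. □

Section 5 also uses a greedy selection. Let $s_1,\dots,s_p\in(0,1]$. A *pivot sequence* for these numbers is a list $(j_1,I_1),\dots,(j_k,I_k)$ such that:

- $j_l$ minimizes $s_j$ among the indices outside $I_1\cup\dots\cup I_{l-1}$;
- $j_l\in I_l$ and $|I_l|\le h$;
- $I_1\cup\dots\cup I_k=[p]$.

We write $J=[p]\setminus\{j_1,\dots,j_k\}$. By construction, $I_l\subseteq J\cup\{j_1,\dots,j_l\}$.

**Lemma 3.3.** *Every pivot sequence satisfies $\prod_{j\in J}s_j\ge\big(\prod_{j=1}^ps_j\big)^{1-1/h}$.*

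*Proof.* The sets $I_l\setminus(I_1\cup\dots\cup I_{l-1})$ partition $[p]$. Each has at most $h$ elements, and $s_{j_l}\le1$ is the smallest of its numbers. Hence $s_{j_l}^h$ is at most the product of its numbers if the set has exactly $h$ elements. In general, if the set has $d\le h$ elements and product $\sigma$, then $s_{j_l}\le\sigma^{1/d}\le\sigma^{1/h}$. The product without the pivot is therefore at least $\sigma^{1-1/h}$. Multiply over $l$. □

## 4. Convergence Rate of the Cone Method

In this section, $q=\lfloor p/h\rfloor$.

### 4.1. A bound for every solver

**Theorem 4.1.** *Assume (A1). Draw $N$ independent random directions. For each, let $P$ contain the objective vector of a global solution of $\mathrm{CM}(\beta)$, selected in any measurable way. Then*
$$\mathbb E\Delta(P)\le CN^{-1/(h-1/q)}\log^{2p}N .$$

*Proof.* Every solution satisfies $F(x)\leqq t(\beta)\beta$. It therefore suffices to verify (3.3) for $Y=t(\beta)\beta$ and $b=h-1/q\ge1$.

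Fix $z\in Q$ with $\omega(z)>0$. If the ray meets $R(z)$, then $Y\leqq z$. Applying (2.4) to the face $\{u_i=z_i\}$ of $R(z)$ gives

$$\mathbb P(Y\leqq z)\ge c\,\Pi(z)\prod_{j\ne i}\delta_j .$$

If $r=0$, this is (3.3). Otherwise choose $i\in B_1$. The last product is then $\prod_l\epsilon_l^{b_l}$, where $b_1=|B_1|-1$ and $b_l=|B_l|$ for $l\ge2$. We have

$$b_1+\dots+b_l\le\min\{lh,p\}-1\le lb .$$

For $l\le q$, the second inequality follows from $l/q\le1$. For $l>q$, it follows from $p-1\le(q+1)h-2\le(q+1)b$.

The numbers $\ell_l=-\log\epsilon_l$ are nonnegative and nonincreasing. With $\ell_{r+1}=0$, summation by parts gives

$$\sum_lb_l\ell_l=\sum_l(b_1+\dots+b_l)(\ell_l-\ell_{l+1})\le b\sum_l\ell_l .$$

Hence $\prod_l\epsilon_l^{b_l}\ge\omega(z)^b$, and Lemma 3.2 applies. □

### 4.2. The central path attains the bound

Fix $2\le h\le p$. Let $G_l=\{(l-1)h+1,\dots,lh\}$ for $l=1,\dots,q$, and write $x(G)=\sum_{j\in G}x_j$. For $a\in[\frac18,\frac14]^q$, consider the linear MOP

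$$\text{minimize } F(x)=x\quad\text{subject to }\ 0\leqq x\leqq\tfrac12e,\quad x(G_l)\ge a_l\quad(l=1,\dots,q). \tag{4.1}$$

Here $\mathcal U=\{z\geqq0:z(G_l)\ge a_l\text{ for all }l\}$, and (A1) and (A2) hold. Each of these inequalities involves at most $h$ coordinates. Any $h-1$ objectives can vanish together, although $0\notin\mathcal U$. The conflict number is therefore exactly $h$.

Let $\mathcal C(\beta)$ consist of the objective vectors of all points on the central path of (2.2), together with their limit as $\mu\to0$.

**Theorem 4.2.** *For problem (4.1), let $P=\mathcal C(\beta^1)\cup\dots\cup\mathcal C(\beta^N)$.*

*(i) If the $\beta^i$ are independent random directions, then $\mathbb E\Delta(P)\ge cN^{-1/(h-1/q)}$ for every $a$.*

*(ii) If the $\beta^i$ are positive unit vectors with any joint distribution that does not depend on $a$, then the same bound holds for some $a$.*

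*Proof.* Let $M=3p+q+1$ be the number of logarithms in (2.2), and let $s_1,\dots,s_M$ be their affine arguments. Take a central point $(x,t)$, and put $x'=\min\{t\beta,\frac12e\}$ componentwise. Then $x\leqq x'$, and $(x',t)$ is feasible.

We use the standard estimate for analytic centres (cf. [14]). Multiplying the stationarity condition of (2.2) by $(x'-x,0)$ gives

$$\sum_{i=1}^M\frac{s_i(x',t)}{s_i(x,t)}=M .$$

All terms are nonnegative, so

$$x'(G_l)-a_l\le M\big(x(G_l)-a_l\big),\qquad l=1,\dots,q. \tag{4.2}$$

By continuity, (4.2) also holds at the limit of the path.

For $0<\tau<1/(4M)$, let

$$T=\{z\in[0,1]^p:\ a_l\le z(G_l)\le a_l+\tau\ \text{ for all }l\}.$$

Then $T\subseteq\mathcal U$ and $\operatorname{vol}T\ge c\tau^q$. Call $\beta$ *useful* if $x\leqq z$ for some $x\in\mathcal C(\beta)$ and $z\in T$. For such a pair, (4.2) gives $x'(G_l)<\frac12$, so $x'_j=t\beta_j$ on every block. Consequently,

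$$a_l\le x(G_l)\le t\beta(G_l)\le a_l+M\tau,\qquad l=1,\dots,q. \tag{4.3}$$

We first show that a useful direction covers little of $T$. Put $t_0=a_1/\beta(G_1)$, which does not depend on the point of the path. By (4.3), $t_0\le t\le(1+8M\tau)t_0$. For every $j$ in a block,

$$0\le z_j-x_j\le\tau,\qquad 0\le t\beta_j-x_j\le M\tau,\qquad 0\le(t-t_0)\beta_j\le4M\tau .$$

Thus $z_j-t_0\beta_j\in[-M\tau,5M\tau]$. The whole set $\mathcal C(\beta)$ therefore dominates a part of $T$ of volume at most $(6M\tau)^{qh}$.

Next we show that useful directions are rare. By (4.3), a useful direction satisfies

$$\Big|\log\frac{\beta(G_l)}{\beta(G_{l+1})}-\log\frac{a_l}{a_{l+1}}\Big|\le8M\tau,\qquad l=1,\dots,q-1. \tag{4.4}$$

In case (i), let $i$ be the first index of $G_l$. By (2.3),

$$\frac{\beta(G_l)}{\beta(G_{l+1})}=\frac{\cot\phi_i+A}{B},$$

where $A$ and $B$ depend only on the angles after $\phi_i$, and $0<B\le\sqrt p$. Given those angles, the $l$-th condition confines $\phi_i$ to an interval of length at most $C\tau$, since $|\cot'|\ge1$. The later conditions involve only later angles. Hence (4.4) has probability at most $C\tau^{q-1}$.

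In case (ii), draw $a$ uniformly from $[\frac18,\frac14]^q$, independently of the directions. Given $\beta$ and $a_{l+1},\dots,a_q$, the $l$-th condition confines $a_l$ to an interval of length at most $C\tau$. Again (4.4) has probability at most $C\tau^{q-1}$.

In both cases,

$$\mathbb E\Delta(P)\ge c\tau^q-CN\tau^{q-1}\tau^{qh}=\tau^q\big(c-CN\tau^{qh-1}\big).$$

Take $\tau$ to be a sufficiently small constant times $N^{-1/(qh-1)}$. This gives $\mathbb E\Delta(P)\ge cN^{-q/(qh-1)}$, as claimed. In case (ii), the bound holds on average over $a$, and hence for some $a$. □

**Note:** The limit of the central path solves $\mathrm{CM}(\beta)$, so Theorems 4.1 and 4.2(i) determine its exponent on (4.1) exactly. Since $P$ contains the whole paths, no rule for choosing the final value of $\mu$ can help.

## 5. Two Randomized Modifications

By (4.2), the central path retains a fixed fraction of the available slack in every block. It comes near the front only when the ray happens to be nearly tight in all blocks at once. The two rules below remove this defect without any knowledge of $h$.

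---

**Algorithm 5.1.** Randomized cone method

**Inputs:** an MOP satisfying (A1), the number $N$ of subproblems, and a rule, L or B.

Set $P\leftarrow\emptyset$. Repeat the following steps $N$ times, independently.

1. Draw a random direction $\beta$.
2. Under *Rule L*, draw a uniformly random ordering of $[p]$. Among the solutions of $\mathrm{CM}(\beta)$, minimize the objectives lexicographically in this order.
3. Under *Rule B*, draw $\log\mu_1,\dots,\log\mu_p$ independently and uniformly from $[-4\log N,\ \log N]$. Solve
$$\text{minimize }\ t-\sum_{j=1}^p\mu_j\log\big(t\beta_j-f_j(x)\big)\quad\text{subject to } x\in\mathcal X. \tag{5.1}$$
4. Add the resulting vector $Y=F(x)$ to $P$.

**Return** $P$.

---

Both rules return nondominated points. Rule L needs at most $p$ further scalar minimizations per direction. Rule B needs none. It arises from (2.2) by holding the parameters of the objective slacks at random values and sending only the remaining barrier parameter to zero. In the Newton system of [8], this changes only the right-hand side.

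### 5.1. Random order

**Theorem 5.1.** *Under (A1), with all subproblems solved globally, Rule L satisfies*
$$\mathbb E\Delta(P)\le CN^{-1/(h-1)}\log^{2p}N.$$

*Proof.* Fix $z\in Q$ with $\omega(z)>0$. We verify (3.3) with $b=h-1$ and $\kappa=c$. Note that $Y$ is the lexicographic minimum of $\{y\in\mathcal U:y\leqq t(\beta)\beta\}$.

*Step 1. Choice of a box.* Relabel the coordinates so that $\delta_1\le\dots\le\delta_p$. For $0\le i\le p$, let $R_i$ be obtained from $R(z)$ by replacing $\delta_1,\dots,\delta_i$ with $1$. Put

$$D_i=\frac{\operatorname{vol}(\mathcal U\cap R_i)}{\operatorname{vol}R_i}.$$

Since $D_0=1$, there is a largest $i$ with $D_i\ge2^{-i}$.

If $i=p$, then $\operatorname{vol}(\mathcal U\cap R_p)\ge4^{-p}\Pi(z)$. Every ray that meets this set gives $Y\leqq z$, and (3.3) follows.

Suppose that $i<p$, and put $j_1=i+1$. Let $s_1,\dots,s_p$ be the depths that define $R_i$. Then $s_j\ge\delta_j$ for all $j$, and $s_{j_1}$ is the smallest depth.

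Let $E$ be the set of points of $\mathcal U\cap R_i$ that leave $\mathcal U$ when coordinate $j_1$ is replaced with $z_{j_1}/2$. For each remaining point of $\mathcal U\cap R_i$, the entire segment of $R_{i+1}$ through it in direction $e_{j_1}$ lies in $\mathcal U$. The remaining points therefore fill a fraction at most $D_{i+1}<2^{-i-1}$ of $R_i$. Hence $\operatorname{vol}E\ge2^{-p}\operatorname{vol}R_i$.

*Step 2. Lowering the pivots.* Starting from $\zeta\in E$, we construct a pivot sequence for $s_1,\dots,s_p$ that begins with $j_1$. Once $j_l$ is chosen, lower that coordinate of the current point as far as possible within $\mathcal U$, and let $I_l$ be a blocking set. It necessarily contains $j_l$. Resolve all other choices by fixed orderings.

Let $\xi=\xi(\zeta)\in\mathcal U$ be the final point. Then $\xi\leqq z$, $\ \xi_J=\zeta_J$ and $\xi_{j_1}>z_{j_1}/2$. The coordinates in $I_l$ do not change after step $l$. Therefore

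$$y\in\mathcal U\ \text{ and }\ y_j\le\xi_j\ \text{ for all } j\in I_l\setminus\{j_l\}\quad\Longrightarrow\quad y_{j_l}\ge\xi_{j_l}. \tag{5.2}$$

There are at most $C$ pivot sequences. One of them thus occurs throughout a compact set $E'\subseteq E$ with $\operatorname{vol}E'\ge c\operatorname{vol}R_i$. Fix this sequence. By Fubini's theorem, Lemma 3.3 and (3.1), the projection $E'_J$ satisfies

$$\operatorname{vol}_{|J|}E'_J\ge c\prod_{j\in J}z_js_j\ge c\,\omega(z)^{h-1}\prod_{j\in J}z_j. \tag{5.3}$$

*Step 3. Successful directions.* For $\zeta\in E'$, consider any vector $u$ with

$$u_J=\zeta_J,\qquad u_{j_1}=\xi_{j_1},\qquad u_{j_l}\in[1,2]\quad(l\ge2). \tag{5.4}$$

Since $u\geqq\xi$, we have $u\in\mathcal U$. Since $I_1\setminus\{j_1\}\subseteq J$ and $\xi_{j_1}>0$, (5.2) shows that $\lambda u\notin\mathcal U$ for $0\le\lambda<1$. Thus $t(\beta)\beta=u$ for $\beta=u/\|u\|$.

Suppose that this direction is drawn and that the ordering begins with $j_1,\dots,j_k$. We have $Y_J\leqq u_J=\xi_J$. If $Y$ agrees with $\xi$ at $j_1,\dots,j_{l-1}$, then (5.2) gives $Y_{j_l}\ge\xi_{j_l}$. Equality holds because $\xi$ is a candidate in the lexicographic minimization. By induction, $Y\leqq\xi\leqq z$.

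*Step 4. Their probability.* On $E'$ we have

$$\xi_{j_1}=\min\{s:(s,\zeta_{I_1\setminus\{j_1\}})\in\mathcal U_{I_1}\}.$$

Hence the vectors (5.4) form the graph $u_{j_1}=g(\bar u)$ of a nonincreasing function on $A=E'_J\times[1,2]^{k-1}$, with $z_{j_1}/2<g\le z_{j_1}$.

Project this graph from the origin onto the hyperplane $\{u_{j_1}=z_{j_1}\}$. The point $\bar u$ is multiplied by $z_{j_1}/g(\bar u)$. This factor lies in $[1,2)$ and is nondecreasing along each ray of $\mathbb R^{p-1}$. On each ray, the map therefore does not decrease distances in the variable $\|\bar u\|^{p-1}$. By polar coordinates, the image has volume at least $\operatorname{vol}_{p-1}A$. It also lies in $[0,4]^p$.

The ordering is suitable with probability at least $1/p!$. So (2.4) and (5.3) give

$$\mathbb P(Y\leqq z)\ge c\,z_{j_1}\operatorname{vol}_{p-1}A\ge c\,\Pi(z)\,\omega(z)^{h-1}.$$

Lemma 3.2 completes the proof. □

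### 5.2. Random barrier parameters

**Theorem 5.2.** *Under (A1) and (A2), with (5.1) solved globally, Rule B satisfies*
$$\mathbb E\Delta(P)\le CN^{-1/(h-1)}\log^{3p}N.$$

*Proof.* Since $\Delta\le1$, we may assume that $N$ exceeds a constant depending on $p$. Problem (5.1) is equivalent to minimizing the same expression over $(t,y)\in\mathbb R\times\mathcal U$, with $y$ in place of $F(x)$. This is a convex problem, and a solution exists by compactness of $\mathcal Y$. The solution is unique: strict convexity determines $t\beta-y$, and the optimal value then determines $t$.

By (2.5), it suffices to verify (3.3) at points $z\in Q$ with $z-e/N\in\mathcal U$. We do so with $b=h-1$ and $\kappa=c\log^{-p}N$.

*Step 1. Sparse supporting inequalities.* Let $y$ maximize $\prod_j(z_j-y_j)$ over $\{y\in\mathcal U:y\leqq z\}$, and put $v=z-y$. Then $y\in\mathcal Y$ and $0<v_j\le1$. Comparison with the lower corner of $R(z)$ gives

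$$\prod_jv_j\ge2^{-p}\,\Pi(z)\,\omega(z)^h. \tag{5.5}$$

The optimality condition is $\sum_j(y'_j-y_j)/v_j\ge0$ for all $y'\in\mathcal U$. Taking $y'=z-e/N$ shows that $v_j\ge1/(pN)$.

The set $\mathcal U$ is the intersection of the convex cylinders $\{u:u_I\in\mathcal U_I\}$, $1\le|I|\le h$, which have a common interior point. The normal cone of such an intersection is the sum of the normal cones [12, Corollary 23.8.1]. Hence

$$(1/v_1,\dots,1/v_p)^\top=\sum_I\nu^I,$$

where $\nu^I\geqq0$ vanishes outside $I$ and $(\nu^I)^\top(y'-y)\ge0$ for all $y'\in\mathcal U$. All products $\nu^I_jv_j$ are at most $1$. For each $j$, some set $I\ni j$ has $\nu^I_jv_j\ge2^{-p}$.

Form a pivot sequence for $v_1,\dots,v_p$, using such a set for each pivot. For $y'\in\mathcal U$, write $d_j=(y'_j-y_j)/v_j$ and $d_j^\pm=\max\{\pm d_j,0\}$. The inequality for $\nu^{I_l}$ implies

$$d_{j_l}^-\le2^p\Big(\sum_{j\in J}d_j^++\sum_{i<l}d_{j_i}^+\Big). \tag{5.6}$$

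By Lemma 3.3 and (5.5),

$$\prod_{j\in J}v_j\ge c\,\Pi(z)\,\omega(z)^{h-1}. \tag{5.7}$$

*Step 2. Successful levels and weights.* Put $K=1+6\cdot2^{p+1}$ and $\eta=K^{-p}/(13p)$. Let $\Omega$ be the box of vectors $u$, and $\mathcal W$ the box of vectors $w$, defined by

$$\begin{aligned}
&\tfrac12\eta v_j\le u_j-y_j\le\eta v_j, &\quad&\eta^2v_j\le w_j\le2\eta^2v_j &\quad&(j\in J),\\
&2\le u_{j_l}\le3, &&K^{-l}\le w_{j_l}v_{j_l}\le2K^{-l} &&(l=1,\dots,k).
\end{aligned}$$

We claim that, for $u\in\Omega$ and $w\in\mathcal W$, the maximizer $y'$ of $\sum_jw_j\log(u_j-y'_j)$ over $\mathcal U$ satisfies $y'\leqq z$.

Both $y$ and $y'$ lie in $\mathcal Y\subseteq[0,\frac12]^p$. For $j\in J$, we have $d_j<\eta$ because $y'_j<u_j$. Also,

$$w_j\log\frac{u_j-y_j'}{u_j-y_j}\le w_j\,\frac{y_j-y'_j}{u_j-y_j}\le2\eta .$$

For $j=j_l$, the mean value theorem shows that the left-hand side equals $-c_ld_{j_l}$ for some $c_l\in[\frac13K^{-l},2K^{-l}]$. Since $y'$ is at least as good as $y$, we get $\sum_lc_ld_{j_l}\le2p\eta$.

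Put $X=\sum_lK^{-l}d_{j_l}^+$. By (5.6),

$$\frac X3\le2p\eta+\sum_l2K^{-l}d_{j_l}^-\le2p\eta+\frac{2^{p+1}}{K-1}(p\eta+X)=2p\eta+\frac{p\eta+X}6 .$$

Thus $X\le13p\eta=K^{-p}$. It follows that every $d_j\le1$, which proves the claim.

*Step 3. From levels to barrier parameters.* Fix $\beta$ and $w\in\mathcal W$, and write $|w|=\sum_jw_j$. For $t>t(\beta)$, let

$$\Phi(t)=\max\Big\{\prod_j(t\beta_j-y'_j)^{w_j/|w|}:\ y'\in\mathcal U,\ y'\leqq t\beta\Big\},$$

with maximizer $y(t)$. The function $\Phi$ is positive and concave. Since $\mathcal U\subseteq\mathbb R^p_{\geqq}$, we have $\Phi(st)\ge s\Phi(t)$ for $s\ge1$.

Holding the maximizer fixed gives a smooth function that touches $\Phi$ from below at $t$. So the concave function $\Phi$ is differentiable, hence continuously differentiable, and

$$\lambda(t):=\Big(\sum_j\frac{w_j\beta_j}{t\beta_j-y_j(t)}\Big)^{-1}=\frac{\Phi(t)}{|w|\,\Phi'(t)} . \tag{5.8}$$

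Therefore $\lambda$ is continuous and $\lambda(t)/t$ is nondecreasing.

For $\mu_j=\lambda(t)w_j$, the derivative of the objective of (5.1) in $t$ vanishes at $(t,y(t))$, and $y(t)$ is optimal for this $t$. By convexity, this pair solves (5.1). If $t\beta\in\Omega$, Step 2 gives $Y\leqq z$.

We check that these parameters lie in the sampled range. Let $t\beta\in\Omega$, so that $2\le t\le3\sqrt p$. The first expression in (5.8) gives

$$\mu_j\le\frac{t\beta_j-y_j(t)}{\beta_j}\le3\sqrt p .$$

Next, $t\beta_j-y_j\ge\eta/(2pN)$ and $t\beta_j\le3$ for all $j$, so $t-t(\beta)\ge c/N$. Concavity and positivity of $\Phi$ give $|w|\lambda(t)\ge t-t(\beta)$. Finally, $w_j/|w|\ge cN^{-2}$. Hence $\mu_j\ge cN^{-3}$, and $\mu_j\in[N^{-4},N]$ for large $N$.

*Step 4. The probability.* Suppose that $\{t:t\beta\in\Omega\}=[t_1,t_2]$. For each $w\in\mathcal W$, Step 3 provides an interval of successful values of $\log\lambda$ whose length is at least $\log(t_2/t_1)$.

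Fix $w_{j_1}$ and let the other weights vary. The map from $\log\lambda$ and $(\log w_j)_{j\ne j_1}$ to $(\log\mu_j)_{j\in[p]}$ preserves volume. Thus

$$\mathbb P(Y\leqq z\mid\beta)\ge\frac{(\log2)^{p-1}}{(5\log N)^p}\,\log\frac{t_2}{t_1}.$$

The integral of $\log(t_2/t_1)$ over the directions that meet $\Omega$, with respect to surface measure, is

$$\int_\Omega\|u\|^{-p}\,du\ge c\prod_{j\in J}v_j .$$

The density bound for $\beta$ and (5.7) now give (3.3) with $\kappa=c\log^{-p}N$. Lemma 3.2 completes the proof. □

## 6. Optimality and Comparison of the Rates

The exponent $1/(h-1)$ is optimal on each convex problem separately. This remains true if the points are chosen with full knowledge of the front.

**Theorem 6.1.** *Under (A1) and (A2), there is a constant $c_{\mathcal U}>0$, depending on the problem, such that every set $P\subseteq\mathcal Y$ of at most $N$ points satisfies*
$$\Delta(P)\ge c_{\mathcal U}N^{-1/(h-1)}.$$

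*Proof.* By minimality of $h$, there is a vector $z^0\notin\mathcal U$ of which every $h-1$ levels are attainable together. In particular, $z^0\geqq0$. Choose $I$ with $|I|=h$ and $z^0_I\notin W:=\mathcal U_I$. We work in $\mathbb R^I$ and put $a=\min\{z_I^0,\frac12e\}$.

Then $a\notin W$. Since $\mathcal Y\subseteq[0,\frac12]^p$, we have $a+\frac12e_j\in W$ for every $j\in I$. Convexity gives $a+\frac1{2h}e\in W$, and hence $a+\frac14e\in W$. Choose $\rho\in(0,\frac18)$ with $a+2\rho e\notin W$. For $0<\tau\le\rho/2$, let

$$L=\{\zeta\in W:\ a+\rho e\leqq\zeta\leqq e,\ \ \zeta-\tau e\notin W\}.$$

Take a point $u$ on one fixed facet of the cube $a+[\rho,2\rho]^I$. The line $u+se$ enters $W$ at some $s\in(0,\frac14-\rho]$. It then stays in $L$ for a parameter interval of length $\tau$. Therefore $\operatorname{vol}_hL\ge\rho^{h-1}\tau$.

Let $\zeta\in L$. Separating $\zeta-\tau e$ from $W$ gives a vector $\nu\geqq0$ with $\nu^\top e=1$ and

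$$\nu^\top w\ge\nu^\top\zeta-\tau\qquad\text{for all } w\in W.$$

The choice $w=a+\frac12e_j$ yields $\nu_j/2\ge\rho-\tau$, so $\nu_j\ge\rho$. Consequently, any $w\in W$ with $w\leqq\zeta$ satisfies $\zeta_j-w_j\le\tau/\rho$ for all $j$. The projection of one point of $P$ thus dominates a part of $L$ of volume at most $(\tau/\rho)^h$.

Extend each undominated point of $L$ by arbitrary values in $[\frac12,1]$ on the remaining coordinates. The resulting points lie in $Q$ and are not dominated by $P$. Hence

$$\Delta(P)\ge2^{h-p}\big(\rho^{h-1}\tau-N(\tau/\rho)^h\big).$$

Taking $\tau$ to be a sufficiently small multiple of $N^{-1/(h-1)}$ proves the result. □

Table 6.1 lists the exponents for problem (4.1), whose front is a product of $q$ simplices. An entry $\chi$ means that the expected gap is $N^{-\chi}$ up to logarithmic factors. Each entry follows from the matching bounds proved above.

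**Table 6.1:** Exponents for problem (4.1) with random directions.

| $p$ | $h$ | Dimension of the front | Central path | Rules L and B, and the best $N$ points |
|---|---|---|---|---|
| 3 | 2 | 1 | $1$ | $1$ |
| 3 | 3 | 2 | $1/2$ | $1/2$ |
| 4 | 2 | 2 | $2/3$ | $1$ |
| 9 | 3 | 6 | $3/8$ | $1/2$ |
| $2q$ | 2 | $q$ | $q/(2q-1)$ | $1$ |

**Note:** If $p<2h$, then $q=1$, and Theorem 4.1 already gives the exponent $1/(h-1)$. The loss therefore first appears with four objectives. It cannot be seen in tests with two or three objectives, such as those of [8].

## 7. Conclusions

For a convex MOP satisfying (A1), the best hypervolume gap of $N$ points is $N^{-1/(h-1)}$ up to logarithmic factors. The exponent is set by the conflict number $h$, rather than by the number of objectives or the dimension of the front. Random rays from the ideal point attain it if ties are broken in a random order or if the objective slacks receive random barrier parameters. The first guarantee also holds for nonconvex problems, provided the subproblems are solved globally. With one common barrier parameter, the central path can need almost the square of the necessary number of subproblems.

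The results count subproblems rather than Newton steps. Theorem 4.2 concerns the exact solutions of the barrier problems of [8] and their limits, and does not cover every inexact iterate of an implementation. The constants grow quickly with $p$, and the powers of $\log N$ have not been optimized. It remains open whether a single barrier problem per direction can attain the exponent $1/(h-1)$ without convexity.
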